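# Cuts vs Degrees: Near-Optimal Noisy Sorting from Fixed Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ items are assigned at random to the vertices of a fixed graph $G$, and that each adjacent pair is compared once under the noisy sorting model. Pananjady, Mao, Muthukumar, Wainwright and Courtade estimated the comparison probabilities at a rate that depends only on the degrees, and equals $d^{-1/2}$ on a $d$-regular graph. We replace this rate by an explicit cut functional $\rho(G)$, which lies between $1/d$ and $\sqrt{2/d}$. On every graph with comparable degrees, a polynomial-time estimator has mean-squared error $O(\rho(G)\log^8 n)$ in all rows of the matrix at once, while every estimator has error $\Omega(\rho(G))$ in some row. On every vertex-transitive graph, these bounds also determine the Frobenius risk up to the logarithmic factor. The resulting rate is $1/d$ on expanders and ring lattices, and at most $d^{-2/3}$ on any connected vertex-transitive graph.

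## 1 Introduction

Rankings in sports, surveys and crowdsourcing are often inferred from noisy pairwise comparisons. The pairs that can be compared are usually dictated by a schedule or an experimental protocol, and they form a graph called the comparison topology. How does this graph affect the accuracy of estimation?

For permutation-based models, the question was taken up by Pananjady et al. [PMM+20]. They showed that consistent estimation often fails when items are placed on the graph adversarially. When the placement is random, they attained normalized squared Frobenius error of order
$$\mathcal D(G)=\frac1n\sum_{v}\frac1{\sqrt{d_v}},$$
where $d_v$ is the degree of $v$. Their matching lower bound is proved for disjoint unions of cliques. For a general $d$-regular graph, their results leave the noisy sorting risk anywhere between $1/d$ and $1/\sqrt d$. They asked for a counterpart, in this setting, of the estimator of Braverman and Mossel [BM08], which is optimal on the complete graph.

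**Our Contributions:** We introduce a cut functional $\rho(G)$ and a measure $\kappa(G)$ of degree imbalance, which equals $1$ on regular graphs. For every graph without isolated vertices, Theorems 1 and 2 show that the noisy sorting risk in the worst row satisfies
$$\rho(G)\lesssim\mathcal R_{\rm row}(G)\lesssim\kappa(G)\,\rho(G)\log^8n.$$
The upper bound also holds for the Frobenius risk. It is attained in polynomial time, from one comparison per edge, without knowledge of the noise level. The lower bound holds for the Frobenius risk on every vertex-transitive graph, and on several other families.

The degrees therefore do not determine the rate. Up to logarithms, two disjoint cliques have risk $n^{-1/2}$, and a perfect matching between them lowers it to $n^{-2/3}$. Expansion is not necessary for the fastest rate either, since a ring lattice does as well as an expander. Finally, Proposition 1 shows that the improvement cannot extend to the larger class of strongly stochastically transitive (SST) matrices.

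**Related Work:** Mao, Weed and Rigollet [MWR18] found the minimax rate of noisy sorting when pairs are sampled uniformly at random, and left structured sampling open. Graf, Carpentier and Verzelen [GCV24] attained that rate efficiently, up to logarithms, in a more general model. Work on the SST class [SBGW17, MPW20, LM20, PCV23] likewise assumes full or uniformly sampled observations. In the literature on sorting in rounds [AA88], the algorithm chooses the graph. Prescribed graphs have been studied for parametric models, where the Laplacian spectrum and effective resistances control the error [HOX14, SBB+16, HOS19]. For noisy sorting on a general prescribed graph, we know of no improvement on [PMM+20].

We borrow several ideas. Refining a ranking in stages, while removing the noise from comparisons that are already settled, comes from [MWR18]. Clipping summands is a standard device of robust mean estimation [BCL13]. Lemma 4 adapts the gradual sampling method used for vertex connectivity in [CGG+17]. Lemma 5 is in the spirit of the isoperimetric resistance bound of [BK05].

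**Notation:** The graph $G=(V,E)$ is simple, with $V=[n]$ and minimum degree $d\ge1$. We set $L=\lceil\log_2n\rceil$, and write $\partial S$ for the set of edges with exactly one endpoint in $S$. Row $v$ of a matrix $M$ is $M_v$. The letters $c,C$ denote positive universal constants that may vary, and $\lesssim,\gtrsim,\asymp$ hide such constants.

## 2 Background and Problem Formulation

### 2.1 Comparison and observation models

Let $M^*_{uv}$ be the probability that $u$ beats $v$. In the noisy sorting model,
$$M^*_{uv}=[M_{\sf NS}(\pi^*,\lambda)]_{uv}=\tfrac12+\lambda\,{\rm sgn}\big(\pi^*(v)-\pi^*(u)\big)$$
for an unknown permutation $\pi^*$ and an unknown $\lambda\in[0,1/2]$. For each edge $uv$, we independently observe $Y_{uv}=1-Y_{vu}\sim{\rm Ber}(M^*_{uv})$.

We work in the average-case design of [PMM+20]. Once items are identified with vertices, this means that $\pi^*$ is uniformly random. We realize $\pi^*(v)$ as the rank of $x_v$ among unobserved i.i.d. uniform *heights* $x_1,\dots,x_n\in[0,1]$. The two risks of interest are
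$$\mathcal R_F(G)=\inf_{\widehat M}\sup_\lambda\mathbb E\,\frac{\|\widehat M-M^*\|_F^2}{n^2},\qquad \mathcal R_{\rm row}(G)=\inf_{\widehat M}\sup_\lambda\mathbb E\max_v\frac{\|\widehat M_v-M^*_v\|_2^2}{n}.$$
Clearly $\mathcal R_F\le\mathcal R_{\rm row}$. Theorem 2 of [PMM+20] gives $\mathcal R_F(G)\lesssim\mathcal D(G)$.

### 2.2 Graph functionals

For $S,W\subseteq V$, let $e_W(S)$ be the number of edges of $\partial S$ with no endpoint in $W$. Thus $S$ can be cut off by deleting $|W|$ vertices and $e_W(S)$ edges. With the convention $1/0=\infty$, define
$$\rho(S,W)=\min\left\{\frac1{\sqrt{|S|(1+|W|)}},\ \frac1{(|S|\,e_W(S))^{1/3}}\right\},$$
$$\rho(G)=\max\Big\{\frac1d,\ \max_{d/2\le|S|\le n/2}\ \max_{W\subseteq V}\rho(S,W)\Big\},\qquad \kappa(G)=\max_w\sum_{u\sim w}\frac1{d_u}.$$
We always have $1/d\le\rho(G)\le\sqrt{2/d}$ and $1\le\kappa(G)\le\max_vd_v/d$.

## 3 Main results

### 3.1 Lower bounds for every topology

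**Theorem 1.** *Let $\lambda=1/4$. For any estimator $\widehat M$, put $\mathcal R_v=\frac1n\mathbb E\|\widehat M_v-M^*_v\|_2^2$.*

*(a) Every vertex satisfies $\mathcal R_v\gtrsim1/d_v$.*

*(b) If $|S|\le n/2$ and $|S|\,\rho(S,W)\ge C$, then $\mathcal R_v\gtrsim\rho(S,W)$ for at least half of the vertices $v\in S$.*

*The same bounds hold for $\frac1n\mathbb E|\widehat\pi(v)-\pi^*(v)|$, for any estimator $\widehat\pi$.*

Part (a) gives $\mathcal R_F(G)\gtrsim\frac1n\sum_v1/d_v$, which refines the bound $n/|E|$ of [PMM+20]. Part (b) reflects the fact that the heights in a poorly connected set can be shifted together without changing any comparison.

### 3.2 An efficient estimator

Our estimator divides the vertices into *targets*, which are to be ranked, and *probes*, which are used to measure them. If the height of a probe $w$ is independent of everything used so far, then $\mathbf 1\{x_w<x_u\}$ is an unbiased measurement of $x_u$. We combine such measurements with signed weights so that most of their variance cancels.

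The *double cover* of $G$ is the bipartite graph on two copies $A,B$ of $V$ in which $u\in A$ and $w\in B$ are adjacent when $uw\in E$. A *host* is a bipartite graph $H$ with sides $A,B$ of one of two kinds: the double cover, or a spanning subgraph of $G$ in which every vertex keeps at least a quarter of its degree. Lemmas 1 and 2 below compute an estimate $\widehat\lambda$, and one host for each integer $D\in[d]$.

A *run* on $H$ first assigns roles. If $H$ is a subgraph, then $A$ consists of targets and $B$ of probes. If $H$ is the double cover, a fair coin makes each vertex a target or a probe, and we identify it with its copy in $A$ or $B$ accordingly. Let $U$ be the set of targets. Each probe joins one of the batches $P_0,\dots,P_L$ uniformly at random. Within a run, adjacency refers to $H$.

Fix a small constant $c_0$. Stage $t=1,2,\dots$ starts from a partition $j:U\to[N]$ into $N=2^{t-1}$ *layers*, and performs three steps.

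**(1) Weighting step.** For weights $a_{uw}$ on the edges between $U$ and $P_t$, set
$$F_{wk}=\sum_{u:\,j(u)\ge k}a_{uw},\qquad T_{wk}=\sum_{u:\,j(u)=k}|a_{uw}|,\qquad Q_j(a)=\sum_{w\in P_t}\sum_{k=1}^N\big(F_{wk}^2+T_{wk}^2\big).$$
For each pair of targets $v,v'$ with $|j(v)-j(v')|\le1$, minimize $Q_j(a)$ subject to
$$\sum_wa_{uw}=\mathbf 1\{u=v\}-\mathbf 1\{u=v'\}\quad\text{for all }u\in U.\tag{1}$$
Let $Q^*$ be the largest optimal value, infinite if some program is infeasible. Stop if $NL\max\{Q^*,1/d\}>c_0\widehat\lambda^2$.

**(2) Rounding step.** The *vote* $\nu_{wk}$ is $1$ if probe $w$ wins most of its comparisons with neighbors in layer $k$, and $0$ otherwise. Put $\nu_{wk}=0$ for $k<1$ and $\nu_{wk}=1$ for $k>N$. Define
$$Z_{wu}=\begin{cases}1&\text{if }\nu_{w,j(u)-3}=1,\\0&\text{if }\nu_{w,j(u)-3}=\nu_{w,j(u)+3}=0,\\ \frac12+(Y_{wu}-\frac12)/(2\widehat\lambda)&\text{otherwise.}\end{cases}$$

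**(3) Sorting step.** For each pair from step (1), estimate $x_v-x_{v'}$ by
$$\sum_{w\in P_t}{\rm clip}_{[-\tau,\tau]}\Big(\sum_ua_{uw}Z_{wu}\Big),\qquad\tau=\frac{\sqrt{c_0}}{NL}.\tag{2}$$
Declare $v$ ahead of $v'$ if this is negative, and behind otherwise. For all other pairs, the target in the smaller layer is ahead. Rank the targets by how many are declared ahead of them, obtaining ranks $\widehat\sigma$. The next stage uses the layers $j(u)=\lceil2N\widehat\sigma(u)/|U|\rceil$.

The run stops by stage $L$. It then gives each $w\in P_0$ the layer $j(w)=\min\{k:\nu_{wk}=1\}$. We say that the run *places* the vertices of $U\cup P_0$.

The Weight-Round-Sort ($\sf WRS$) estimator makes $CL^3$ runs on each host, all on the same data. For each pair of vertices, it takes a run with the largest final $N$ among those that place both, and orders the pair by layer. Remaining cases are decided arbitrarily. Ranking all vertices by how many are ahead of them gives $\widehat\pi$, and we output $\widehat M=M_{\sf NS}(\widehat\pi,\widehat\lambda)$. Step (1) is a convex quadratic program, so the procedure takes polynomial time.

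**Theorem 2.** *For every graph $G$ without isolated vertices and every $\lambda\in[0,1/2]$, the $\sf WRS$ estimator satisfies*
$$\max_v\frac1n\|\widehat M_v-M^*_v\|_2^2\lesssim\kappa(G)\rho(G)L^8\quad\text{and}\quad\frac1n\|\widehat\pi-\pi^*\|_\infty\lesssim\frac{\kappa(G)\rho(G)L^8}{\lambda^2}$$
*with probability at least $1-n^{-10}$, and hence in expectation.*

The estimator does not need to know $\rho(G)$. The Kendall tau distance is at most $n\|\widehat\pi-\pi^*\|_\infty$, so it is controlled as well. Combining the two theorems gives our characterization.

**Corollary 1.** *Every such graph satisfies $\rho(G)\lesssim\mathcal R_{\rm row}(G)\lesssim\kappa(G)\rho(G)L^8$. If $G$ is vertex-transitive, then*
$$\rho(G)\lesssim\mathcal R_F(G)\lesssim\rho(G)L^8.$$

When the degrees are very uneven, one can sort a subgraph first and insert the other vertices afterwards.

**Corollary 2.** *Let $G'=(V',E')$ be a subgraph of $G$ without isolated vertices, and let $d'_v$ be the number of neighbors of $v$ in $V'$. Then*
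$$\mathcal R_F(G)\lesssim\kappa(G')\rho(G')L^8+\frac Ln\sum_{v\notin V'}\frac1{1+d'_v}.$$

### 3.3 A separation from the SST class

A comparison matrix is SST if its rows are nondecreasing once the items are listed from best to worst. On the complete bipartite graph, Theorem 2 gives noisy sorting risk $O(L^8/n)$. The SST class is harder.

**Proposition 1.** *For large even $n$, the average-case Frobenius risk over the SST class on $K_{n/2,n/2}$ is at least $c/\sqrt n$.*

## 4 Dependence on graph topologies

The table gives the Frobenius risk, up to logarithmic factors, for several families.

| Topology | Earlier bound $\mathcal D(G)$ | $\mathcal R_F(G)$ |
|---|---|---|
| $d$-regular expander or ring lattice | $d^{-1/2}$ | $d^{-1}$ |
| Two copies of $K_{n/2}$ joined by a $k$-regular bipartite graph, $k\ge1$ | $n^{-1/2}$ | $(n^2k)^{-1/3}$ |
| Two equal cliques sharing $k$ vertices, $1\le k\le n/3$ | $n^{-1/2}$ | $(nk)^{-1/2}$ |
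| Half graph: $u\sim v$ when $u+v>n$ | $n^{-1/2}$ | $n^{-1}$ |

Call $S$ *admissible* if $d/2\le|S|\le n/2$.

**(1) Expanders and rings.** Suppose that $G$ is $d$-regular and $|\partial S|\gtrsim d^2$ for all admissible $S$. Since $d|W|+e_W(S)\ge|\partial S|$, either $|W|\gtrsim d$ or $e_W(S)\gtrsim d^2$. Hence $\rho(G)\asymp1/d$, and Theorem 1(a) gives the matching bound.

This covers expanders, meaning graphs with $|\partial S|\gtrsim d|S|$ for $|S|\le n/2$, such as $K_{n/2,n/2}$. It also covers the ring lattice, in which each vertex of a cycle is joined to the $d$ nearest ones. To see this, slide an arc of $d/2$ vertices, which is a clique, around the ring. If $S$ occupies between a quarter and three quarters of some arc, that arc contains $\gtrsim d^2$ cut edges. Otherwise the same side is a minority in every arc, and each of its vertices meets $\gtrsim d$ cut edges.

**(2) Joined cliques.** In the second and third rows, $\kappa\le2$ and admissible sets have size $\asymp n$. Thus $\rho(S,W)\lesssim1/n$ unless $|W|\le cn$ and $e_W(S)\le cn^2$.

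In the second row, these conditions force the two cliques to lie almost entirely on opposite sides, so $e_W(S)\gtrsim nk$. In the third row, either $|W|\ge k/2$, or the shared vertices outside $W$ give $e_W(S)\gtrsim nk$.

For the lower bounds, apply Theorem 1 with $S$ the vertices belonging only to the first clique, and $W$ the shared vertices, if any.

**(3) Half graph.** This graph has degrees $d_v\approx v$, like the power law example of [PMM+20]. Apply Corollary 2 to the clique $\{v>n/2\}$, and use Theorem 1(a).

**(4) Connected vertex-transitive graphs.** Every vertex cut of such a graph has at least $2(d+1)/3$ vertices [GR01, Section 3.4]. Add to $W$ one endpoint of each edge counted by $e_W(S)$. The resulting set is a vertex cut, or contains $S$ or its complement. So $|W|+e_W(S)\ge d/2$ for admissible $S$, and therefore
$$\mathcal R_F(G)\lesssim d^{-2/3}L^8.$$
The rate $d^{-1/2}$ is thus polynomially suboptimal on *every* connected vertex-transitive graph with $d\ge n^{c}$. Two cliques joined by a perfect matching show that the exponent $2/3$ is best possible.

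## 5 Proofs

"With high probability" (w.h.p.) means with failure probability at most $n^{-C}$, where $C$ can be made as large as needed by adjusting the other constants. We take union bounds over polynomially many such events without comment.

### 5.1 Proof of Theorem 1

The estimate $\widetilde r=1+|\{u\ne v:\widehat M_{vu}<1/2\}|$ satisfies $|\widetilde r-\pi^*(v)|\le16\|\widehat M_v-M^*_v\|_2^2$. It therefore suffices to bound the error of an arbitrary estimate $\widetilde r$ of $\pi^*(v)$.

**Part (a).** Let $k=\lceil n/(4d_v)\rceil\le n/2$ and $i\le n-k$. Couple the cases $\pi^*(v)=i$ and $\pi^*(v)=i+k$ by giving the other vertices the same uniform order.

The number of neighbors that $v$ passes has mean $kd_v/(n-1)\le2$, so it is at most $4$ with probability at least $1/2$. The observations can thus be coupled to agree with probability at least $2^{-5}$. When they agree, $\widetilde r$ errs by at least $k/2$ in one of the two cases. Averaging over $i$ gives $\mathbb E|\widetilde r-\pi^*(v)|\gtrsim k$.

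**Part (b).** Write $s=|S|$, $e=e_W(S)$ and $\rho=\rho(S,W)$. Let $\gamma$ be a small constant, assume $s\rho\ge\gamma^{-2}$, and set $\delta=\gamma\rho$ and $\ell=\gamma s\rho^2$. By the definition of $\rho$, each of
$$\frac{s\delta^2}{\ell},\qquad\ell(1+|W|),\qquad\ell\delta e,\qquad\frac\delta\ell,\qquad\frac{\delta e}s,\qquad\frac1{n\delta},\qquad\frac{|W|}s$$
is at most $\gamma$. At least half of the vertices of $S$ lie outside $W$ and meet at most $4e/s$ of the $e$ counted edges. Fix such a vertex $v$.

Let $J\subseteq[0,1]$ be an interval of length $3\ell$. Let $\Theta$ be the increasing bijection of $[0,1]$ that is the identity outside $J$, adds $\delta$ on the middle third of $J$, and is linear on the other two thirds. Condition on $x_v=y$ for some $y$ in the middle third, and obtain $x'$ from $x$ by applying $\Theta$ to the heights in $S$. We use three facts.

- The density of $\Theta(x_u)$ is $1+O(\delta/\ell)$ on $J$ and $1$ elsewhere, so its $\chi^2$-divergence from uniform is $O(\delta^2/\ell)$. By tensorization, the law of $x'$ is within $O(\sqrt\gamma)$ in total variation of the law of the heights given $x_v=y+\delta$.
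- The order of an edge's endpoints changes only if the edge lies in $\partial S$ and both heights lie in $J$, within $\delta$ of each other. The probability that this happens for some edge is at most $3\ell|W|+3\ell\delta e+4\delta e/s=O(\gamma)$.
- The rank of $v$ increases by a ${\rm Bin}(n-s,\delta)$ variable, which is at least $n\delta/4$ with probability $1-O(\gamma)$.

When no edge changes order, we give $x$ and $x'$ the same observations. Hence $p(y)=\Pr\{|\widetilde r-\pi^*(v)|\ge n\delta/8\mid x_v=y\}$ satisfies
$$p(y)+p(y+\delta)\ge1-O(\sqrt\gamma)\ge\tfrac12.$$
Integrating over the middle thirds of $\lfloor1/(3\ell)\rfloor$ disjoint intervals $J$ gives $\int_0^1p\ge1/24$. ∎

### 5.2 Proof of Theorem 2

We use three lemmas, which are proved in Sections 5.3 and 5.4.

**Lemma 1.** *One can compute in polynomial time a multiple $\widehat\lambda\in[0,1/2]$ of $1/n$ such that w.h.p. $\widehat\lambda\le\lambda+C\sqrt{L/n}$. If $\lambda^2d\ge CL$, then w.h.p. $|\widehat\lambda-\lambda|\le C\sqrt{L/n}$.*

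Given $D$, define the *capacity* of an edge set $E'$ by
$${\rm cap}(E')=\min_W\Big\{|W|+\frac1D\,\big|\{\text{edges of }E'\text{ with no endpoint in }W\}\big|\Big\},$$
where $W$ ranges over vertex sets. Capacity is monotone and subadditive.

**Lemma 2.** *For each $D\in[d]$, one can compute in polynomial time a host $H$ with the following property. If $D\le1/\rho(G)$, and both $X\subseteq A\cup B$ and its complement have at least $d/8$ vertices, then in $H$,*
$$1+{\rm cap}(\partial X)\ge cD^2/|X|.\tag{3}$$

**Lemma 3.** *Let $H$ be the host for $D=\lfloor1/\rho(G)\rfloor$, and let $m=\lfloor c_1D/(\kappa(G)L^4)\rfloor$ for a small constant $c_1$. Fix a batch and $1\le N\le m$, and put $j^*(u)=\lceil Nx_u\rceil$. W.h.p., every pair of targets $v,v'$ has weights satisfying (1) with*
$$Q_{j^*}(a)\lesssim\frac{L^3+N|x_v-x_{v'}|}{m}.$$

Write $\rho=\rho(G)$ and $\kappa=\kappa(G)$. Suppose first that $\lambda^2\le C_*\kappa\rho L^8$, where $C_*$ is a large constant chosen last. The permutation bound is then trivial. Each entry has squared error at most $(\widehat\lambda+\lambda)^2\lesssim\lambda^2+L/n$, so the matrix bound holds too.

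From now on, assume $\lambda^2>C_*\kappa\rho L^8$, so that $\lambda^2d\ge C_*L^8$. By Lemma 1 and a union bound over at most $n$ values, we may treat $\widehat\lambda$ as a fixed number within $C\sqrt{L/n}$ of $\lambda$. In particular, $\widehat\lambda\asymp\lambda$.

Fix a run on any host. By Chernoff bounds, w.h.p. every probe has at least $d/16$ neighbors in $U$, and the following holds whenever $U'$ is $V$, $U$, or the set of neighbors in $U$ of a probe:
$$\text{each interval of length }\ell\ge CL/d\text{ contains between }\ell|U'|/2\text{ and }2\ell|U'|\text{ heights from }U'.\tag{4}$$

**Layerings.** Call $j:U\to[N]$ *faithful* if $[0,1]$ splits into consecutive intervals $J_1,\dots,J_N$ of length $\asymp1/N$ such that $|j(u)-k|\le1$ whenever $x_u\in J_k$. For $y\in J_k$, the function $f_w(y)=\sum_ua_{uw}\mathbf 1\{y<x_u\}$ then differs from $F_{wk}$ by at most $\sum_{|i-k|\le1}T_{wi}$. Therefore
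$$Q_j(a)\asymp N\sum_w\int_0^1f_w^2+\sum_{w,k}T_{wk}^2.\tag{5}$$
Given two faithful layerings, each layer of one meets $O(1)$ layers of the other. By (5), their functionals $Q$ agree up to constants. Note that $j^*$ is faithful.

Call $j$ *accurate* if $j(u)=\lceil N\widehat\sigma(u)/|U|\rceil$ for a ranking $\widehat\sigma$ of $U$ in which every rank is off by at most $|U|/(4N)$. The layering with $N=1$ is accurate.

All later stages have $N\le c_0d/L$. For such $N$, (4) shows that an accurate layering is faithful: cut $[0,1]$ at the targets of true ranks $\lfloor k|U|/N\rfloor$. Moreover, layer $k$ contains the middle half of the targets in $J_k$, so every probe has $\gtrsim d/N$ neighbors in every layer.

**A completed stage preserves accuracy.** Condition on the roles, the heights of the targets and the earlier batches. This fixes $j$ and the weights, while the probes of $P_t$ remain independent with uniform heights. Suppose that $j$ is accurate and that the stage does not stop. Define $k(w)$ by $x_w\in J_{k(w)}$.

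All targets in a layer $k\ge k(w)+2$ have heights above $x_w$, and all those in a layer $k\le k(w)-2$ have heights below it. Each vote uses $\gtrsim L/(c_0\lambda^2)$ comparisons. So w.h.p.
$$\nu_{wk}=1\ \text{ for }k\ge k(w)+2,\qquad\nu_{wk}=0\ \text{ for }k\le k(w)-2.\tag{6}$$
On this event, every rounded entry $Z_{wu}$ equals $\mathbf 1\{x_w<x_u\}$, and unrounded entries occur only when $|j(u)-k(w)|\le4$.

Let $\chi_{wk}$ indicate that layer $k$ is left unrounded for $w$, and put
$$\zeta_{wu}=\tfrac12+\frac{Y_{wu}-1/2}{2\widehat\lambda}-\mathbf 1\{x_w<x_u\}.$$
On the event (6), the inner sum in (2) equals
$$X_w=f_w(x_w)+\sum_{u:\,|j(u)-k(w)|\le4}a_{uw}\,\chi_{w,j(u)}\,\zeta_{wu}.$$
We analyze the independent variables $X_w$ without conditioning on (6). Since $|\zeta_{wu}|\lesssim1/\lambda$, equation (5) and the stopping rule give
$$\sum_w\mathbb EX_w^2\lesssim\frac{Q^*}{N\lambda^2}\lesssim\frac{c_0}{N^2L}.\tag{7}$$

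By (1), we have $\sum_w\mathbb Ef_w(x_w)=\sum_{u,w}a_{uw}x_u=x_v-x_{v'}$. Given $x_w$, the variables $\chi_{w,j(u)}$ and $\zeta_{wu}$ are independent, because they use comparisons in different layers. The conditional mean of $\zeta_{wu}$ is $\pm(\lambda-\widehat\lambda)/(2\widehat\lambda)$. Cauchy–Schwarz over the at most $nN$ pairs $(w,k)$ now gives
$$\Big|\sum_w\mathbb EX_w-(x_v-x_{v'})\Big|\lesssim\frac{\sqrt{L/n}}{\lambda N}\sum_{w,k}T_{wk}\le\sqrt{\frac{LQ^*}{N\lambda^2}}\lesssim\frac{\sqrt{c_0}}N.$$

Clipping changes the total mean by at most $\sum_w\mathbb EX_w^2/\tau\lesssim\sqrt{c_0}/N$. By (7) and Bernstein's inequality, the clipped sum is w.h.p. within $C\sqrt{c_0}/N$ of its mean. So (2) misorders a pair only if the heights differ by at most $C\sqrt{c_0}/N$. Pairs whose layers differ by two or more are ordered correctly, by accuracy.

By (4), the number of targets declared ahead of any given target is therefore off by at most $C\sqrt{c_0}|U|/N$. Sorting these numbers at most doubles the error. For small $c_0$ the result is at most $|U|/(8N)$, so the next layering is accurate.

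**Completing the proof.** By induction, w.h.p. every run ends with an accurate layering. The votes of its unused batch $P_0$ also satisfy (6), trivially so if $N=1$. Thus a run that ends with $N$ layers correctly orders any two placed vertices whose heights differ by more than $C/N$.

For the host of Lemma 3, the comparison of faithful layerings gives $Q^*\lesssim L^3/m$ whenever $N\le m$. Since also $d\ge m$, its runs do not stop while $N\le c\lambda^2m/L^4$. They therefore end with $N\gtrsim\lambda^2/(\kappa\rho L^8)$.

Each run places a given pair with probability at least $(L+1)^{-2}$, so w.h.p. every pair is placed by some run on this host. The final decisions are then correct for all pairs whose heights differ by more than $C\kappa\rho L^8/\lambda^2$. The permutation bound follows from (4) as before.

Finally, each vertex lies in at most $4\|\widehat\pi-\pi^*\|_\infty$ inverted pairs, so
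$$\|\widehat M_v-M^*_v\|_2^2\lesssim n(\widehat\lambda-\lambda)^2+\lambda^2\|\widehat\pi-\pi^*\|_\infty\lesssim n\kappa\rho L^8.\qquad∎$$

### 5.3 Proofs of Lemmas 1 and 2

#### 5.3.1 Proof of Lemma 1

Split the edges into two groups by fair coins. Order the vertices by the fraction of first-group comparisons that they win. Let $E'$ consist of the second-group edges between the top third and the bottom third.

If $|E'|<n$, set $\widehat\lambda=0$. Otherwise take the fraction of $E'$ won by the top endpoint, subtract $1/2$, take the positive part, and round down to a multiple of $1/n$. Given the heights and the first group, the outcomes on $E'$ are independent with means at most $1/2+\lambda$. Hoeffding's inequality gives the first claim.

Given $x_v$, the comparisons of $v$ are i.i.d. with mean $1/2+\lambda(1-2x_v)$. If $\lambda^2d\ge CL$, then w.h.p. every winning fraction is within $\lambda/100$ of this value. W.h.p. the top third then contains all vertices of height below $0.1$ and none of height above $1/2$, and symmetrically for the bottom third. Consequently, w.h.p. $|E'|\ge cnd\ge n$ and all the means equal $1/2+\lambda$. Hoeffding's inequality gives the second claim. ∎

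#### 5.3.2 Proof of Lemma 2

Let $\gamma=10^{-6}$. For a set $X$ in the double cover, let $X_A,X_B\subseteq V$ be its parts on the two sides, and put $k(X)=1+{\rm cap}(\partial X)$. The *inner edges* of a bipartition of $V$ are those with both ends on the same side.

**Construction.** For each $v\in V$, minimize $k(X)$ over the sets $X$ that contain the $A$-copies of all neighbors of $v$ and none of their $B$-copies. This is a minimum cut problem with vertex and edge capacities. If every minimum exceeds $\gamma D^2/n$, output the double cover.

Otherwise take a minimizer with $k(X)\le\gamma D^2/n$, complemented if necessary so that $|X|\le n$. In the bipartition $(X_A,V\setminus X_A)$, simultaneously switch all vertices at least half of whose edges are inner. Output the resulting bipartite subgraph if it is a host, and the double cover if not.

**Cuts of $G$.** Assume $D\le1/\rho(G)$. For $S\subseteq V$ and $s=\min\{|S|,n-|S|\}$, we claim that
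$$1+{\rm cap}(\partial S)\ge\min\{s/8,\ D^2/s\}.\tag{8}$$
For $s\ge d/2$, the definition of $\rho(G)$ gives $s(1+|W|)\ge D^2$ or $s\,e_W(S)\ge D^3$ for every $W$, which suffices. For $s<d/2$, either $|W|\ge s/2$, or at least $s/2$ vertices of the smaller side each meet at least $d/4$ cut edges that avoid $W$. This proves (8).

**Cuts of the double cover.** We next prove the following claim.

$(*)$ *If $d/8\le|X|\le n$ and $k=k(X)\le\gamma D^2/|X|$, then $|X|\ge n/2$, and the inner edges of $(X_A,V\setminus X_A)$ have capacity at most $17k$.*

Let $S=X_A\cup X_B$, so that $|X|/2\le|S|\le|X|$. Every edge of $\partial S$ has a copy in $\partial X$, so (8) gives $k\ge\min\{s/8,D^2/s\}$. Since $D^2/s>k$, we get $s\le8k\le512\gamma|X|<|S|$.

Hence $n-|S|=s\le8k$ and $|X|\ge|S|\ge n/2$. Also $|X_A\cap X_B|=|X|-|S|\le8k$. Every inner edge that avoids the at most $16k$ vertices of $(V\setminus S)\cup(X_A\cap X_B)$ has a copy in $\partial X$. This proves $(*)$.

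**Case 1, a small cut is found.** By $(*)$, the inner edges have capacity $b\le17\gamma D^2/n\le d/32$. Let $W$ attain this capacity. A switched vertex outside $W$ meets at least $d/4$ inner edges that avoid $W$, so at most $8b\le d/4$ vertices are switched.

Afterwards, every $v$ has at least $d_v/2-d/4\ge d_v/4$ crossing edges, so we have a host. The new inner edges have capacity at most $9b$. For $s\ge d/8$, inequality (8) and subadditivity bound the left side of (3) below by $D^2/(512s)-153\gamma D^2/n\gtrsim D^2/s$.

**Case 2, no small cut is found.** By taking complements, it suffices to prove (3) for $|X|\le n$. Suppose that $k=k(X)\le cD^2/|X|$ with $c<\gamma/410$. Then $(*)$ gives $k\le2cD^2/n$, and a bipartition whose inner edges have capacity $b\le17k$.

Let $W$ attain this capacity. Some $v\notin W$ meets at most $4Db/n\le4b$ inner edges that avoid $W$, so $v$ has at most $5b$ neighbors on its own side. Move these neighbors across. We obtain a bipartition $(V_1,V_2)$ with all neighbors of $v$ in $V_1$ and inner capacity at most $6b$.

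The set $X'$ with $X'_A=V_1$ and $X'_B=V_2$ is feasible for $v$, and its boundary consists of the copies of inner edges. Thus $k(X')\le1+12b\le205k<\gamma D^2/n$, a contradiction. ∎

### 5.4 Proof of Lemma 3

In this subsection, layers are given by $j^*$, and "probe" means a probe of the fixed batch. We pass to the dual of the weighting program and bound it on a sparse random subnetwork.

A *potential* $\phi$ assigns a number $\phi(u)$ to each target, and a number $\phi_w(i)$ to each probe $w$ at each *level* $i\in\{0,\dots,N\}$. A *cell* is a pair $(w,i)$ consisting of a probe and a layer. The *oscillation* of $\phi$ in this cell is the diameter of
$$\{\phi_w(i-1),\phi_w(i)\}\cup\{\phi(u):u\sim w,\ j^*(u)=i\}.$$
Let $\mathcal E(\phi)$ be the sum of the squared oscillations over all cells.

Independently, make each probe a *rail* with probability $1/m$, and *mark* each cell with probability $1/m$. A cell is *open* if it is marked or belongs to a rail. Let $\mathcal E^\circ(\phi)$ be the part of $\mathcal E(\phi)$ coming from open cells.

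Two rails $r,r'$ are *linked in layer $i$* if $H$ contains a walk $r,u,w,u',r'$ in which $u,u'$ are targets of layer $i$ and $(w,i)$ is an open cell. In particular, rails with a common neighbor in layer $i$ are linked. For an interval $I$ of layers, let $\Gamma_I$ be the graph on the rails formed by the links in these layers.

Put $\Lambda=C_1L^4$, where $C_1$ is the constant required by Lemma 5. The constant $c_1$ is chosen small in terms of $C_1$.

**Lemma 4.** *W.h.p., every target is adjacent to a rail, and for every interval $I$, either $\Gamma_I$ is connected or all its components have at least $\Lambda|I|$ rails.*

**Lemma 5.** *Suppose that the conclusion of Lemma 4 holds with $C_1$ large enough. Then every potential that vanishes at level $0$ satisfies $|\phi_r(q)-\phi_{r'}(q)|^2\lesssim L^3\mathcal E^\circ(\phi)$ for all rails $r,r'$ and levels $q$.*

By Markov's inequality, w.h.p. the roles and heights are such that the conclusion of Lemma 4 has conditional probability at least $1/2$. Fix such roles and heights. Every target is adjacent to a probe, so (1) is feasible. Let $Q$ be the optimal value for a pair $v,v'$.

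The quantity $\sqrt{Q_{j^*}(a)}$ is a norm of the linear image $((F_{wi}),(a_{uw}))$ of $a$. Duality for minimum norm problems gives numbers $\phi(u)$, $g_{wi}$ and $e_{uw}$ such that $\phi(v)-\phi(v')=\sqrt Q$ and
$$\phi(u)=\sum_{i\le j^*(u)}g_{wi}+e_{uw}\ \text{ for }u\sim w,\qquad\sum_{w,i}\Big(g_{wi}^2+\max_{u\sim w:\,j^*(u)=i}e_{uw}^2\Big)\le1.$$
Set $\phi_w(k)=\sum_{i\le k}g_{wi}$. This potential vanishes at level $0$. Its oscillation in a cell $(w,i)$ is at most $|g_{wi}|+2\max_u|e_{uw}|$, with the maximum over the targets of the cell. Hence $\mathcal E(\phi)\le5$.

The potential does not depend on the rails or marks, so $\mathbb E\,\mathcal E^\circ(\phi)\le10/m$. Some choice of rails and marks therefore satisfies both $\mathcal E^\circ(\phi)\le30/m$ and the conclusion of Lemma 4.

Choose rails $r\sim v$ and $r'\sim v'$. Pass from $v$ to $r$, move along $r$ to level $j^*(v')$, cross to $r'$ by Lemma 5, and pass to $v'$. By Cauchy–Schwarz,
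$$Q=|\phi(v)-\phi(v')|^2\lesssim\frac{L^3+|j^*(v)-j^*(v')|}{m}.\qquad∎$$

#### 5.4.1 Proof of Lemma 4

Fix $I$, and let $h=|I|$. The *label* of a vertex records its role, batch, layer, rail status and marks. Labels are independent across vertices. A *configuration of rate $p$* keeps each label independently with probability $p$, and unlabeled vertices play no role. We need the statement at rate $1$.

Let $\varepsilon=1/\lceil CL\rceil$. At rate $\varepsilon$, let $\alpha$ be the probability that a given vertex of $A$ is a target in a given layer. Let $\beta$ be the probability that a given vertex of $B$ is a rail. This is also the probability that it is a probe with a given cell marked. Since $N\le m$,
$$\alpha\ge\beta\asymp\frac1{L^2m}\ge\frac{\kappa L^2}{c_1D},\qquad h\beta\le1.\tag{9}$$

Call a configuration *good* if every $u\in A$ is adjacent to at least $\beta d_u/8$ rails, and every $w\in B$ is adjacent to a target in every layer. By (9) and $D\le d$, configurations of rate at least $\varepsilon$ are good w.h.p. This proves the first assertion.

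Call a component of $\Gamma_I$ *small* if it has fewer than $\Lambda h$ rails. Let $\Psi$ be the number of small components if $\Gamma_I$ is disconnected, and $0$ otherwise. When labels are added to a good configuration, each new rail is linked to an old one. Thus every new component contains an old component, and $\Psi$ cannot increase.

**Overwriting.** A vertex that already has a label cannot simply be sampled again, so we allow labels to be replaced. Let $\xi$ and $\eta$ be independent configurations of rates $p$ and $\varepsilon$. Obtain $\xi^-$ from $\xi$ by erasing the vertices labeled in $\eta$, and let $\xi^+=\xi^-\cup\eta$. These are configurations of rates $p^-=p(1-\varepsilon)$ and $p^+=p^-+\varepsilon\ge p$.

A rail of $\xi$ *survives* if it remains in $\xi^-$. A component $K$ of $\xi$ *escapes* if, in $\xi^+$, the graph $\Gamma_I$ has a link between a surviving rail in $K$ and a surviving rail outside $K$.

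*Claim: given a good $\xi$ for which $\Gamma_I$ is disconnected, each small component escapes with probability at least $1/2$.*

Assume the claim for now. Suppose that $\xi^-$ is good and that $\Gamma_I$ is disconnected in $\xi$. At most $\Psi(\xi^-)-\Psi(\xi)$ small components of $\xi$ contain two or more components of $\xi^-$.

Any other small component that escapes contains exactly one component of $\xi^-$, and that component merges with another in $\xi^+$. There are at most $2(\Psi(\xi^-)-\Psi(\xi^+))$ of these.

Write $\psi(p)$ for the mean of $\Psi$ at rate $p$. For $p^-\ge\varepsilon$, we obtain, up to additive errors $n^{-C}$,
$$\tfrac12\psi(p)\le\big(\psi(p^-)-\psi(p)\big)+2\big(\psi(p^-)-\psi(p^+)\big),\qquad\psi(p^+)\le\psi(p).$$
It follows that $\psi(p^-+\varepsilon)\le\frac67\psi(p^-)+n^{-C}$. Iterating over $p^-=\varepsilon,2\varepsilon,\dots,1-\varepsilon$, starting from $\psi(\varepsilon)\le n$, shows that w.h.p. $\Psi=0$ at rate $1$.

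**Proof of the claim.** Fix a small component $K$, and define $X\subseteq A\cup B$ as follows. A vertex $u\in A$ is in $X$ if at least half of its adjacent rails are in $K$. A vertex $w\in B$ is in $X$ if at least half of its neighbors are in $X\cap A$. By the definition of $\kappa$,
$$|X\cap A|\le\sum_{r\in K}\sum_{u\sim r}\frac{16}{\beta d_u}\le\frac{16\kappa|K|}\beta,\qquad|X\cap B|\le\sum_{u\in X\cap A}\sum_{w\sim u}\frac8{d_w}\le8\kappa|X\cap A|.$$
Hence $|X|\lesssim\kappa^2\Lambda h/\beta$. By (9), the following hold w.h.p. over $\eta$.

1. Every $u\in A\cap X$ is adjacent to a surviving rail in $K$, and every $u\in A\setminus X$ is adjacent to a surviving rail outside $K$.
2. In every layer, every $w\in B$ is adjacent to a target of $\eta$ on the same side of the cut $X$ as $w$.

Suppose that $|X|<d/8$, and fix a rail in $K$. It has at least $d/8$ neighbors outside $X$, and w.h.p. one of them is a target of $\eta$ with layer in $I$. The rail survives with probability $1-\varepsilon$, and then $K$ escapes by property 1. If the complement of $X$ has fewer than $d/8$ vertices, argue in the same way with a rail outside $K$.

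Otherwise (3) applies. Together with (9), it gives
$$h\beta\,{\rm cap}(\partial X)\ge\frac{cD^2\beta^2}{\kappa^2\Lambda}-1\ge100$$
when $c_1$ is small. Let $E_0\subseteq\partial X$ be maximal subject to having all degrees at most $D$. At most $2|E_0|/D$ vertices have degree $D$ in $E_0$, and they cover $\partial X\setminus E_0$. So $|E_0|\ge D\,{\rm cap}(\partial X)/3$.

Let $\Xi$ count the pairs $(uw,i)\in E_0\times I$ such that, in $\eta$, the vertex $u\in A$ is a target of layer $i$ and $(w,i)$ is a marked cell. If $\Xi>0$, then properties 1 and 2 provide a link through that cell, and $K$ escapes.

We have $\mathbb E\Xi=|E_0|h\alpha\beta$. Two distinct terms of $\Xi$ can be positively correlated in only three ways. Given that one term occurs, the expected number of others of each kind is at most:

- $D\beta$, for those with the same $u$ and the same layer;
- $D\alpha$, for those with the same $w$ and the same layer;
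- $Dh\alpha/m$, for those with the same $w$ and a different layer.

All other pairs of terms are independent or mutually exclusive. Since $h\le m$ and $D\alpha\ge D\beta\ge1$, we get ${\rm var}(\Xi)\le4D\alpha\,\mathbb E\Xi$. Chebyshev's inequality yields
$$\Pr\{\Xi=0\}\le\frac{12}{h\beta\,{\rm cap}(\partial X)}\le0.12,$$
which proves the claim. ∎

#### 5.4.2 Proof of Lemma 5

Let $n_0$ be the number of rails, and let $\mathcal E^\circ_I$ be the part of $\mathcal E^\circ$ from the layers in $I$. Define $R\ge1$ as the least number such that
$$\phi_r(q)^2\le R\,\mathcal E^\circ_{(p,q]}(\phi)\tag{10}$$
for all rails $r$, all levels with $0<q-p\le n_0$, and all potentials that vanish on the rails at level $p$. Cauchy–Schwarz along a single rail shows that $R$ is finite.

We claim that for any levels $p<q$, and any $\phi$ vanishing on the rails at level $p$,
$$\Big(\max_r\phi_r(q)-\frac1{n_0}\sum_r\phi_r(q)\Big)^2\le CL^3\Big(1+\frac{LR}\Lambda\Big)\mathcal E_0,\qquad\text{where }\mathcal E_0=\mathcal E^\circ_{(p,q]}(\phi).\tag{11}$$
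The constant here does not depend on $C_1$.

The claim implies the lemma. Indeed, the square of the mean in (11) is at most $(q-p)\mathcal E_0/n_0$. Applying (11) to $\pm\phi$ therefore gives $R\le C'L^3(1+LR/\Lambda)$. For $C_1\ge2C'$, this forces $R\le2C'L^3$. The lemma then follows from (11) with $p=0$.

To prove (11), let $\mu_i(s)$ be the mean of the $s$ largest rail values at level $i$. This mean is $s^{-1/2}$-Lipschitz in the Euclidean norm, so
$$|\mu_q(s)-\mu_i(s)|^2\le(q-i)\,\mathcal E_0/s\qquad\text{for }p\le i\le q.\tag{12}$$
Let $s<n_0$ be a power of two, and let $s'=\min\{2s,n_0\}$. We will show that
$$\mu_q(s)-\mu_q(s')\lesssim\sqrt{L(1+LR/\Lambda)\,\mathcal E_0}.\tag{13}$$
Summing over the at most $L$ values of $s$ gives (11).

If $q-p\le2s$, then (13) follows from (12) with $i=p$. Otherwise, averaging over the levels $i\in(q-2s,q-s]$ gives one for which
$$\sum_h\frac{\mathcal E^\circ_{(i,i+h]}(\phi)}h\le\frac{L\mathcal E_0}s,\tag{14}$$
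where $h$ ranges over the powers of two up to $s$.

List the rails in decreasing order of their values at level $i$. Let $\Delta_k$ be the gap between the $k$th and $(k+1)$st values. By (12), it suffices to bound $\sum_{k<s'}\Delta_k$ by the right side of (13).

For $k<s'$, let $h_k$ be the least power of two such that $\Gamma_{(i,i+h_k]}$ links the first $k$ rails to the others. By hypothesis $h_k\le s$, because $k<\Lambda s$. If $h_k=h\ge2$, the first $k$ rails form a union of components of the disconnected graph $\Gamma_{(i,i+h/2]}$. These components have at least $\Lambda h/2$ rails each, so
$$|\{k<s':h_k=h\}|\le\frac{4s}{\Lambda h}\qquad\text{for }h\ge2.\tag{15}$$

Let $\phi^k$ be $\phi$ clipped to the $k$th gap and shifted to take values in $[0,\Delta_k]$. At level $i$, it equals $\Delta_k$ on the first $k$ rails and $0$ on the others. Put $e_k=\mathcal E^\circ_{(i,i+h_k]}(\phi^k)$. The gaps have disjoint interiors, so in each cell the oscillations of the $\phi^k$ sum to at most that of $\phi$. Hence
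$$\sum_{k:\,h_k=h}e_k\le\mathcal E^\circ_{(i,i+h]}(\phi).\tag{16}$$

A link passes through at most three open cells. So if $h_k=1$, then $\Delta_k\le3\sqrt{e_k}$.

In general, $\Delta_k\le5\sqrt{Re_k}$. To see this, apply (10) to the potential $\min\{\phi^k,\Delta_k-\phi^k\}$, which vanishes on the rails at level $i$ and has no larger oscillations than $\phi^k$. It shows that, at levels $i$ through $i+h_k$, every rail value of $\phi^k$ is within $\sqrt{Re_k}$ of $0$ or of $\Delta_k$. If $\Delta_k>5\sqrt{Re_k}$, these two ranges are more than $3\sqrt{e_k}$ apart. Neither a step along a rail nor a link could then pass between them, contrary to the definition of $h_k$.

Now group the gaps by $h_k$, and apply Cauchy–Schwarz with (15) and (16):
$$\sum_{k<s'}\Delta_k\lesssim\sqrt{s\,\mathcal E^\circ_{(i,i+1]}(\phi)}+\sum_{h\ge2}\sqrt{\frac{Rs}{\Lambda h}\,\mathcal E^\circ_{(i,i+h]}(\phi)}\lesssim\sqrt{\Big(1+\frac{LR}\Lambda\Big)L\,\mathcal E_0}.$$
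The last step uses Cauchy–Schwarz again, together with (14). This proves (13). ∎

### 5.5 Proofs of the corollaries

**Corollary 1.** The upper bounds follow from Theorem 2. If an admissible $S$ has $|S|\rho(S,W)<C$, then $\rho(S,W)\lesssim1/d$. The two parts of Theorem 1 therefore give $\max_v\mathcal R_v\gtrsim\rho(G)$.

At $\lambda=1/4$, the posterior mean minimizes all the $\mathcal R_v$ simultaneously. On a vertex-transitive graph these minimal values are equal, so their average is also $\gtrsim\rho(G)$. ∎

**Corollary 2.** Apply $\sf WRS$ to $G'$. Its failure probability is at most $|V'|^{-10}\le\rho(G')$. Put $\epsilon=C\kappa(G')\rho(G')L^8/\lambda^2$. As in Section 5.2, we may assume that $\epsilon$ is small, so that $\widehat\lambda\asymp\lambda$ and $(\widehat\lambda-\lambda)^2\lesssim L\rho(G')$.

Set $\epsilon_v=\epsilon$ for $v\in V'$, and $\epsilon_v=\epsilon+CL/(\lambda^2(1+d'_v))$ otherwise. For each $v\notin V'$ with $\epsilon_v\le c$, cut the estimated order of $V'$ into an accurate layering with $\asymp1/\epsilon_v$ layers, and insert $v$ by its votes. These votes use fresh comparisons. Property (4) holds for the neighbors of $v$ in $V'$ at scale $CL/d'_v$, so (6) holds as well.

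For every vertex $v$, we thus estimate the fraction of $V'$ ahead of it to within $O(\epsilon_v)$; any guess does this when $\epsilon_v>c$. Sorting these estimates inverts a pair $u,v$ only if $|x_u-x_v|\lesssim\epsilon_u+\epsilon_v$, an event of probability $O(\epsilon_u+\epsilon_v)$. Each inversion costs $O(\lambda^2)$, and summing over pairs gives the bound. ∎

### 5.6 Proof of Proposition 1

Draw uniform heights, and set
$$M_{uv}(x)=\tfrac12+\tfrac14\,{\rm sgn}(x_v-x_u)\,\mathbf 1\{|x_v-x_u|>1/2\}.$$
This is an exchangeable prior on SST matrices, so it suffices to bound its Bayes risk. Let $V_1,V_2$ be the two sides of the graph. Let $\Theta$ be the map of Section 5.1 with $J=[0,1/2]$ and $\delta=c/\sqrt n$.

Obtain $x'$ from $x$ by applying $\Theta$ to the heights below $1/2$ in $V_1$, and $y\mapsto1/2+\Theta(y-1/2)$ to the heights above $1/2$ in $V_2$. Since $\Theta$ is increasing, $M(x')$ and $M(x)$ agree on every edge. As in Section 5.1, the laws of $x$ and $x'$ are within $O(c)$ in total variation.

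On the other hand, the two matrices differ by $1/4$ at every pair $u,v\in V_1$ with $x_u\in[1/6,1/3]$ and $0<x_v-x_u-1/2<\delta$. With probability at least $0.9$, there are $\gtrsim n^2\delta$ such pairs. For small $c$, every estimator therefore has squared Frobenius error $\gtrsim n^2\delta$ with probability at least $1/3$. ∎

## 6 Discussion

We have determined the average-case risk of noisy sorting, up to logarithmic factors, in the worst row for all graphs with comparable degrees, and in Frobenius norm for all vertex-transitive graphs. On these graphs, polynomial-time estimation loses at most a polylogarithmic factor.

Several questions remain open. We have not optimized the factor $\log^8n$, and because of it the bound of [PMM+20] can be better when the degrees are polylogarithmic. We do not know whether the factor $\kappa(G)$ is necessary. For a general graph, the Frobenius risk may be much smaller than the risk in the worst row, and we have not characterized it. Finally, Proposition 1 shows that the SST class requires a different functional. Its proof suggests that cuts of the double cover are the relevant ones.
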